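\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PT}{\textup{PT}}
\newcommand{\PTdeg}{\textup{PT}$_{\le}$}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\poly}{|\mathcal{I}|^{\OO(1)}}
\newcommand{\pair}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{Exact Algorithms for Polytree Learning\\ Beyond Constant In-Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polytree is a Bayesian network whose skeleton is a forest. Harviainen, Sommer, and Sorge showed that a highest-scoring polytree on $n$ variables can be found in time $\OO((2+\epsilon)^n)$ if the in-degree is bounded by a constant. They asked whether $3^n$ can be beaten without such a bound. We show that it can: for arbitrary in-degrees and real scores, $2^{n+\OO(\sqrt n\log n)}$ operations per potential parent set suffice. For integer scores, we then lower the base from $2+\epsilon$ to $1+\epsilon$ for all in-degrees up to $c\log n$, where $c>0$ depends only on $\epsilon$, at the cost of a factor linear in the largest score. The same running time holds without an in-degree bound if every variable has at most $n^{c}$ candidate parents, or if every variable has at most $n^{c}$ potential parent sets. For scores of any magnitude, these results give approximation schemes. All algorithms are deterministic.
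\end{abstract}

\section{Introduction}

A Bayesian network describes the dependencies among $n$ variables by a directed acyclic graph. In score-based structure learning, each variable comes with a list of potential parent sets and their scores, and the task is to choose one set per variable so that the graph is acyclic and the total score is as large as possible. If the graph must remain acyclic when directions are ignored, the result is a \emph{polytree}. Polytrees support efficient inference~\cite{Pearl}, but finding the best one is NP-hard already for in-degree two~\cite{Dasgupta}.

For an instance $\mathcal I$ with no restriction on the in-degree, the best known running time is $3^n\poly$, due to Gr\"uttemeier, Komusiewicz, and Morawietz~\cite{GKM}. The main theorem of Harviainen, Sommer, and Sorge~\cite{HSS} improves this to $(2+\epsilon)^n\poly$ for every constant in-degree bound~$k$. Their table has $2^n n^{\OO(k\log n)}$ entries. This estimate tolerates some growth of $k$, but not parent sets of linear size, and they leave open whether the general problem can be solved faster than $3^n\poly$. We strengthen their theorem in two ways.

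First, we remove the in-degree bound. Theorem~\ref{thm:general} solves every instance with $2^{n+\OO(\sqrt n\log n)}|\F|$ operations, where $\F$ is the list of potential parent sets. This answers the open question. The algorithm only adds and compares scores, and it never uses more than $3^{n+o(n)}$ operations in total, however long the list is. It rests on the fact that every polytree can be traversed so that only one large parent set has to be remembered at a time.

Second, we lower the base of the exponential while letting the in-degree grow logarithmically. For integer scores bounded by $W$, Theorem~\ref{thm:log} gives for every $\epsilon>0$ a constant $c>0$ such that all instances with $k\le c\log n$ are solved in time
\[
(1+\epsilon)^n\cdot W\cdot\poly .
\]
In particular, the time is $2^{o(n)}$ if $k=o(\log n)$ and the scores have $o(n)$ bits. The proof reduces the instance to instances with short lists of parent sets, which we solve regardless of the size of those sets. The lower bound of~\cite{HSS} is no obstacle, because it assumes the Set Cover Conjecture, which has since been refuted~\cite{CMZ,KKN}.

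Table~\ref{tbl} summarizes the results. The bounds with base $1+\epsilon$ depend on $W$, and for scores of unrestricted magnitude they yield only approximation schemes (Corollary~\ref{cor:approx}). Their hidden constants are also far too large for practical use.

\begin{table}[t]
\centering
\caption{Exact algorithms for polytree learning. Factors $\poly$ are omitted, $\epsilon>0$ is arbitrary, and $c>0$ depends only on $\epsilon$.}
\label{tbl}
\smallskip
\begin{tabular}{llll}
\toprule
Restriction & Scores & Time & Source\\
\midrule
none & arbitrary & $3^n$ & \cite{GKM,HSS}\\
constant in-degree & arbitrary & $(2+\epsilon)^n$ & \cite{HSS}\\
\midrule
none & arbitrary & $2^{n+\OO(\sqrt n\log n)}$ & Theorem~\ref{thm:general}\\
$n^{c}$ candidate parents per node & integers $\le W$ & $(1+\epsilon)^nW$ & Theorem~\ref{thm:sparse}\\
$n^{c}$ parent sets per node & integers $\le W$ & $(1+\epsilon)^nW$ & Corollary~\ref{cor:few}\\
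in-degree $c\log n$ & integers $\le W$ & $(1+\epsilon)^nW$ & Theorem~\ref{thm:log}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
Parameterized algorithms for polytree learning appear in~\cite{GKLOS,GKM,GK}. Our first algorithm uses the states and the depth-first viewpoint of~\cite{HSS}, with a new traversal order and a new family of retained states. A similar step from base $3$ to base $2+\epsilon$ is known for Steiner trees~\cite{Fuchs}.

Our other algorithms build on ideas from the refutation of the Exponential Time Hypothesis by OpenAI and by Anthropic in October 2026. We refer to Gaspers~\cite{Gaspers} for an account of both preprints. Following them, Koana, Kumabe, and Nederlof~\cite{KKN} solved \textsc{Set Cover} with sets of size $k$ in time $2^{\OO(kn\log\log n/\sqrt{\log n})}$, and Gaspers added integer weights. Chen, Mao, and Zhang~\cite{CMZ} obtain subexponential time for unweighted \textsc{Set Cover} up to $k=o(\log n)$, so that threshold is not new for covering problems. We reach it for a problem that has scores and a global acyclicity constraint. Hajiaghayi and Mittal~\cite{HM} find weighted Steiner trees in subexponential time. Their solver for graphs of average degree $d$ has exponent $\OO(n\log d/\sqrt{\log n})$. A bound of that form would take us only to $\log d=o(\sqrt{\log n})$ for $d$ candidate parents, whereas Theorem~\ref{thm:sparse} is subexponential for $\log d=o(\log n)$.

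We use none of these results as a black box, but we borrow three ideas.
\begin{itemize}
\item Lemma~\ref{lem:flip} replaces a flip of many bits by a polynomial in single-bit flips, up to an error of low rank. This idea comes from the OpenAI proof in O'Donnell's exposition, as summarized in~\cite[Remark~9]{Gaspers}. Interpolating parity on the middle layers of the cube was used earlier for matrix rigidity~\cite{AW}.
\item Lemma~\ref{lem:container} adapts the container method of~\cite{KKN} to polytrees, using representative families in linear matroids~\cite{FLPS}.
\item Encoding forests by anticommuting variables, and doubling the variables to prevent cancellation, are standard~\cite{CSS,BDH}.
\end{itemize}

\section{Preliminaries}

The node set is $V=\{1,\dots,n\}$ and logarithms are binary. Each node $v$ has an explicitly listed family $\F_v$ of \emph{potential parent sets} $P\subseteq V\setminus\{v\}$, with scores $f_v(P)$. We put $\F=\{(v,P):P\in\F_v\}$ and write $|\mathcal I|$ for the input length. The \emph{candidate parents} of $v$ are the members of $C_v=\bigcup_{P\in\F_v}P$. As in~\cite{HSS}, inputs are normalized so that $\emptyset\in\F_v$ and $f_v(\emptyset)=0$.

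A \emph{selection} is a set $A\subseteq\F$ with at most one pair for each node. The nodes that have a pair form its domain $\dom A$, and its score is $f(A)=\sum_{(v,P)\in A}f_v(P)$. It has an arc $(u,v)$ for every $(v,P)\in A$ and $u\in P$. The \emph{skeleton} of $A$ is the undirected multigraph on $V$ with one edge per arc, so two opposite arcs form a cycle. We call $A$ \emph{acyclic} if its skeleton is a forest. Writing $e_v$ for the unit vectors of $\QQ^V$, this holds exactly when the vectors $e_u-e_v$ of its arcs are linearly independent. A \emph{polytree} is an acyclic selection $D$ with domain $V$, and $D_v$ denotes the parent set that it gives to $v$.

\begin{quote}
\textsc{Polytree Learning} (\PT)\\
\emph{Instance:} Families $\F_v$ with scores $f_v$ for all $v\in V$.\\
\emph{Task:} Find a polytree $D$ that maximizes $f(D)$.
\end{quote}
In \PTdeg{}, all potential parent sets have size at most $k$, where $k\ge1$ may depend on $n$. We repeatedly use the estimate
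\begin{equation}\label{eq:binom}
\sum_{0\le i\le s}\binom Ni\le (eN/s)^s\qquad\text{for real }0<s\le N.
\end{equation}

For a finite set $\Omega$, let $\Lambda(\Omega)$ be the exterior algebra over $\QQ$ with anticommuting generators $\xi_\omega$ and $\bar\xi_\omega$ for $\omega\in\Omega$. It has one basis monomial for each set of generators, and elements of even degree commute with everything. For $a\in\QQ^\Omega$ put
\[
\xi(a)=\sum_\omega a_\omega\xi_\omega,\qquad
\bar\xi(a)=\sum_\omega a_\omega\bar\xi_\omega,\qquad
\pair a=\xi(a)\bar\xi(a).
\]
A product $\xi(a_1)\cdots\xi(a_m)$ is nonzero exactly when $a_1,\dots,a_m$ are linearly independent. In $\Lambda(V)$ we have
\begin{equation}\label{eq:det}
\pair{a_1}\cdots\pair{a_n}=\det(a_1,\dots,a_n)^2\cdot\Xi,
\qquad\text{where }\Xi=\prod_{v\in V}\xi_v\bar\xi_v.
\end{equation}
A linear map $\pi\colon\QQ^\Omega\to\QQ^V$ induces a degree-preserving algebra homomorphism $\Lambda(\Omega)\to\Lambda(V)$, also written $\pi$, which sends $\xi(a)$ to $\xi(\pi a)$ and $\bar\xi(a)$ to $\bar\xi(\pi a)$.

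\section{An Exact Algorithm for Unbounded In-Degree}

We build a polytree one parent set at a time. Following~\cite{HSS}, a \emph{state} is a pair $(S,T)$ with $T\subseteq S\subseteq V$. The nodes of $T$ have received their parent sets, and $S$ consists of these nodes and their parents. The nodes of $S\setminus T$ are \emph{pending}. A pair $(v,P)\in\F$ is a \emph{move} from $(S,T)$ if
\[
v\notin T\qquad\text{and}\qquad |(P\cup\{v\})\cap S|\le1 .
\]
The move leads to the state $(S\cup P\cup\{v\},\,T\cup\{v\})$.

A single large parent set can make linearly many nodes pending. We therefore keep the states whose pending nodes have a short description, even if there are many of them. Let $b=\lceil\sqrt n\rceil$ and write $P_{>i}=\{u\in P:u>i\}$. A state is \emph{narrow} if it has at most $b$ pending nodes. It is \emph{admissible} if there are a potential parent set $P\subseteq S$ of some node and an index $i\in V$ with
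\[
|(S\setminus T)\mathbin{\triangle}P_{>i}|\le 2b+1 .
\]
Narrow states are admissible, as $P=\emptyset$ shows. A move between admissible states is \emph{allowed} if it starts in a narrow state or its parent set has size at most $b$.

\begin{lemma}\label{lem:order}
The pairs of every polytree $D$ can be ordered into a sequence of allowed moves from $(\emptyset,\emptyset)$ to $(V,V)$.
\end{lemma}

\begin{proof}
Root each component of the skeleton. The words \emph{predecessor}, \emph{successor}, \emph{ancestor}, and \emph{subtree} refer to this rooted forest, while \emph{parent} refers to the arcs of $D$. A node is \emph{heavy} if its subtree has more than $b$ nodes and \emph{light} otherwise. Traverse the components one after another in depth-first preorder. At each node, explore first the light successors in increasing order and then the heavy ones. On visiting $v$, apply $(v,D_v)$.

Let $(S,T)$ be the state just before $v$ is visited. No successor of $v$ is in $S$, since neither the successor nor any of its neighbors has been visited. Hence $(D_v\cup\{v\})\cap S$ can contain only $v$ and its predecessor. If it contains $v$, then $v$ is a parent of its predecessor, which is therefore not in $D_v$. So $(v,D_v)$ is a move.

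A node is pending exactly when it is unvisited and is a parent of a visited node. That visited node must be its predecessor, and by the depth-first order it is a proper ancestor of $v$. The subtrees of pending nodes are unvisited and thus pairwise disjoint. In particular, at most $n/b\le b$ pending nodes are heavy.

Suppose that $v$ is heavy. Every proper ancestor of $v$ has then proceeded to a heavy successor, so all its light successors have been visited. Thus no light node is pending, and the state is narrow.

Suppose that $v$ is light. It has at most $b$ neighbors, so $|D_v|\le b$. Let $w$ be the topmost light ancestor of $v$, possibly $v$ itself. If $w$ is a root, then all pending nodes lie in its subtree and the state is narrow. Otherwise let $a$ be the predecessor of $w$, which is heavy, and let $P=D_a\subseteq S$. The proper ancestors of $a$ have no unvisited light successors. Hence a light pending node outside the subtree of $w$ is a successor of $a$ that comes after $w$, and it belongs to $P_{>w}$. Conversely, every member of $P_{>w}$ other than the predecessor of $a$ is an unvisited successor of $a$ and is pending. So each node of $(S\setminus T)\mathbin{\triangle}P_{>w}$ is a heavy pending node, a node of the subtree of $w$, or the predecessor of $a$. There are at most $2b+1$ such nodes, and the state is admissible.

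The final state $(V,V)$ is narrow, so all moves in the sequence are allowed.
\end{proof}

\begin{theorem}\label{thm:general}
\PT{} with arbitrary real scores can be solved with
\[
2^{\OO(\sqrt n\log n)}\sum_{(v,P)\in\F}2^{n-|P|}
\;\le\;2^{\OO(\sqrt n\log n)}\cdot\min\{2^n|\F|,\,3^n\}
\]
operations, where scores are only added and compared. In particular, \PT{} can be solved in time $(2+\epsilon)^n\poly$ for every $\epsilon>0$.
\end{theorem}

\begin{proof}
We compute a best sequence of allowed moves.

\paragraph{Dynamic programming.}
Set $Q[\emptyset,\emptyset]=0$. Process the other admissible states in order of increasing $|T|$, and let $Q[S,T]$ be the maximum of $Q[S',T']+f_v(P)$ over all allowed moves $(v,P)$ from a state $(S',T')$ to $(S,T)$. An empty maximum is $-\infty$. Output the moves of a sequence that attains $Q[V,V]$.

\paragraph{Correctness.}
When a sequence of moves from $(\emptyset,\emptyset)$ reaches $(S,T)$, all its arcs lie inside $S$. The next move adds a star with at most one node in $S$ and so creates no cycle. Hence every sequence that reaches $(V,V)$ is a polytree. By Lemma~\ref{lem:order}, every polytree arises from a sequence of allowed moves.

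\paragraph{Running time.}
Let $\Sigma=\sum_{(v,P)\in\F}2^{n-|P|}$. We list the admissible states by choosing $P$, a superset $S$ of $P$, the index $i$, and the symmetric difference. This gives $\Sigma\cdot n^{\OO(b)}$ states, and each has $n^{\OO(b)}$ moves with a parent set of size at most $b$. We list the moves from narrow states by choosing $(v,P)$, then one of the at most $(n+1)2^{n-|P|}$ sets $S$ with $|S\cap P|\le1$, and then the pending nodes. This also gives $\Sigma\cdot n^{\OO(b)}$ possibilities. A state can be looked up in a trie in $\OO(n)$ steps. Finally, $\Sigma\le2^n|\F|$ and $\Sigma\le n\sum_{P\subseteq V}2^{n-|P|}=n3^n$.
\end{proof}

\section{Subexponential Exact Algorithms}\label{sec:subexp}

We first treat instances with few candidate parents. We then reduce two further classes to them: instances with few potential parent sets, and instances of logarithmic in-degree.

In this section the scores are integers in $\{0,\dots,W\}$, where $W\ge1$. Nonnegativity is no restriction, because a parent set of negative score can be replaced by the empty set. Our reductions produce instances that are not normalized, so from here on we do not require $\emptyset\in\F_v$ or $f_v(\emptyset)=0$. If no polytree exists, the algorithms report this. Theorem~\ref{thm:general} still applies after we add each missing empty set with score $-nW-1$.

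The running times involve a parameter $\mu$ or $\kappa$, which is always taken from the interval
\[
\left[\frac{\log\log n}{\log n},\,1\right].
\]
In the proofs we may assume that $n$ exceeds an absolute constant and that the parameter is below a small absolute constant. Otherwise the claimed bounds follow from Theorem~\ref{thm:general}.

\subsection{Few candidate parents}

We will place the nodes on a hypercube and replace each candidate parent of $v$ by a linear combination of nodes close to $v$, up to an error in a subspace of small dimension. Let $\dist$ be the Hamming distance on $\{0,1\}^h$. For $a\in\{0,1\}^h$, let $X_a$ be the permutation matrix with $X_a[x,y]=1$ exactly when $y=x\oplus a$.

\begin{lemma}\label{lem:flip}
For all $a\in\{0,1\}^h$ and $0<\delta\le1$, one can compute in time $2^{\OO(h)}$ a rational matrix $N_a$ such that $N_a[x,y]=0$ whenever $\dist(x,y)>\delta h$, and $X_a-N_a$ has rank at most $2^{h+1}\exp(-\delta^2h/2)$.
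\end{lemma}

\begin{proof}
For $a=0$ take the identity matrix $I$. Otherwise let $w$ be the number of ones in $a$, let $Y_i$ be the matrix that flips coordinate $i$, and put $L=\sum_{i:a_i=1}(I-Y_i)/2$. The vectors $\chi_y=((-1)^{x\cdot y})_x$ for $y\in\{0,1\}^h$ form a common eigenbasis of $L$ and $X_a$. Their eigenvalues on $\chi_y$ are $m(y)=|\{i:a_i=y_i=1\}|$ and $(-1)^{m(y)}$, respectively.

At most $\lfloor\delta h\rfloor+1$ integers $m$ satisfy $|m-w/2|\le\delta h/2$. Let $p$ be a rational polynomial of degree at most $\delta h$ with $p(m)=(-1)^m$ at these integers, and set $N_a=p(L)$. Since $L^j[x,y]=0$ for $\dist(x,y)>j$, the first claim holds. The matrix $X_a-N_a$ annihilates $\chi_y$ unless $|m(y)-w/2|>\delta h/2$. By Hoeffding's inequality, the fraction of such $y$ is at most $2\exp(-\delta^2h^2/(2w))\le2\exp(-\delta^2h/2)$.
\end{proof}

For the rest of this subsection, put
\[
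d=n^\mu,\qquad \delta=6\sqrt\mu,\qquad h=\lfloor(\log n)/8\rfloor,\qquad K=2^h .
\]
By our assumptions, $d\ge\log n$, $6/\sqrt{\log n}\le\delta\le1/2$, and $h\ge(\log n)/9$.

\begin{lemma}\label{lem:local}
Suppose that $|C_v|\le d$ for all $v$. In time $n^{\OO(1)}$ one can compute from the sets $C_v$ a map $z\colon V\to\{0,1\}^h$, a basis of a subspace $R\subseteq\QQ^V$, and vectors $s_{uv}\in\QQ^V$ for all $v\in V$ and $u\in C_v$, such that
\begin{enumerate}
\item[(i)] every point of $\{0,1\}^h$ is the image of at most $2n/K$ nodes;
\item[(ii)] $s_{uv}$ is supported on nodes $w$ with $\dist(z(w),z(v))\le\delta h$;
\item[(iii)] $e_u-s_{uv}\in R$, and $\dim R\le2\delta n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $u$ \emph{popular} if it lies in more than $d/\delta$ of the sets $C_v$. There are at most $\delta n$ popular nodes. For each of them, put $e_u$ into $R$ and set $s_{uv}=0$. Let $E$ be the set of arcs $(u,v)$ such that $u\in C_v$ is not popular. Then $|E|\le dn$, and each arc of $E$ shares a node with at most $4d/\delta$ arcs of $E$, itself included.

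\paragraph{Placing the nodes.}
Choose the values $z(v)$ uniformly and $4$-wise independently. Let $E_{xy}$ be the set of arcs $(u,v)\in E$ with $z(u)=x$ and $z(v)=y$. The expectation of $|E_{xy}|$ is at most $dn/K^2$. Arcs without a common node belong to $E_{xy}$ independently, and all other covariances are at most $K^{-2}$. So the variance is at most $4d^2n/(\delta K^2)$, and Chebyshev's inequality gives
\[
\Pr\big[|E_{xy}|>2dn/K^2\big]\le 4K^2/(\delta n).
\]
Likewise, a given point violates (i) with probability at most $K/n$. Since $K\le n^{1/8}$, we have $4K^4/(\delta n)+K^2/n<1$. Hence some $z$ satisfies (i) and $|E_{xy}|\le2dn/K^2$ for all $x,y$. We find it by trying all members of a $4$-wise independent family of size $\OO(n^4)$, such as the polynomials of degree at most three over the field with $2^{\lceil\log n\rceil}$ elements, with values truncated to $h$ bits.

\paragraph{Shortening the arcs.}
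Number the arcs within each set $E_{xy}$. Fix a direction $a\in\{0,1\}^h$ and a positive integer $i\le2dn/K^2$. For $y\in\{0,1\}^h$, let $b_y$ be the unit vector of the tail of the $i$-th arc of $E_{y,y\oplus a}$, or zero if there is no such arc. Thus $b_y$ is supported on nodes placed at $y$. If $(u,v)$ is the $i$-th arc of $E_{x\oplus a,x}$, then $z(v)=x$ and
\[
e_u=b_{x\oplus a}=\sum_yN_a[x,y]\,b_y+\sum_y(X_a-N_a)[x,y]\,b_y .
\]
Let $s_{uv}$ be the first sum, which satisfies (ii) by Lemma~\ref{lem:flip}, and put the second sum into $R$. Every arc of $E$ is treated for exactly one pair $(a,i)$.

For fixed $(a,i)$, the second sums are the images of rows of $X_a-N_a$ under one linear map. Their span therefore has dimension at most $2K\exp(-\delta^2h/2)$. Since $\delta^2h/2\ge2\mu\log n$, this is at most $2K/d^2$. All pairs $(a,i)$ together contribute at most
\[
K\cdot\frac{2dn}{K^2}\cdot\frac{2K}{d^2}=\frac{4n}{d}\le\frac{4n}{\log n}\le\delta n
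\]
to the dimension of $R$. Adding the popular nodes gives (iii).
\end{proof}

The lemma pays for the number of candidate arcs through the rank bound, which is exponentially small in $\delta^2h$. The dynamic program below pays only for the at most $n-1$ arcs that are chosen. This is why $d$ may be as large as a small power of $n$.

\begin{theorem}\label{thm:sparse}
If every node has at most $n^\mu$ candidate parents, then \PT{} can be solved in time
\[
2^{\OO(n\sqrt\mu\,\log^2(2/\mu))}\cdot W\cdot\poly .
\]
\end{theorem}

\begin{proof}
With an indeterminate $y$, let
\[
\Phi=\prod_{v\in V}\Big((1+\pair{e_v})\sum_{P\in\F_v}y^{f_v(P)}\prod_{u\in P}\pair{e_u-e_v}\Big),
\]
and let $Z(y)$ be the coefficient of $\Xi$ in $\Phi$. By~\eqref{eq:det}, a selection $D$ with domain $V$ contributes $y^{f(D)}$ times a sum of squared determinants, one for each way to complete its arc vectors to $n$ vectors by a set of unit vectors. This sum is positive if $D$ is acyclic and zero otherwise. Hence $Z=0$ if there is no polytree, and otherwise $\deg Z$ is the optimal score. It suffices to compute $Z$: we then find an optimal polytree with at most $|\F|$ further computations, by restricting one family $\F_v$ after another to a single set that preserves the degree.

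\paragraph{Lifting.}
Apply Lemma~\ref{lem:local}, and let $r_1,\dots,r_t$ be the basis of $R$, where $t\le2\delta n$. Let $\Omega=V\cup\{\omega_1,\dots,\omega_t\}$, and call the $2t$ generators of the new elements \emph{auxiliary}. Define $\pi\colon\QQ^\Omega\to\QQ^V$ by $\pi(e_v)=e_v$ and $\pi(e_{\omega_i})=r_i$. For $u\in C_v$, write $e_u-s_{uv}=\sum_i\gamma_ir_i$ and put
\[
a_{uv}=s_{uv}-e_v+\sum_i\gamma_ie_{\omega_i}\in\QQ^\Omega .
\]
Then $\pi(a_{uv})=e_u-e_v$. Consequently $\Phi=\pi(\Psi)$, where
\[
\Psi=\prod_{v\in V}\Psi_v,\qquad
\Psi_v=(1+\pair{e_v})\sum_{P\in\F_v}y^{f_v(P)}\prod_{u\in P}\pair{a_{uv}} .
\]
The image under $\pi$ of a monomial of degree $2n$ is $\Xi$ times a determinant that can be computed in polynomial time. So we only need the part of $\Psi$ that has degree $2n$ in the generators.

A \emph{term} of $\Psi$ is obtained by choosing, for every $v$, a summand of $1+\pair{e_v}$, a set $P\in\F_v$, and one nonzero summand from each of the resulting linear forms $\xi(\cdot)$ and $\bar\xi(\cdot)$. We say that $v$ \emph{picks} the generators of these summands. Every node picks an even number of generators, so the value of a term does not depend on the order of the nodes. A term is \emph{full} if it picks exactly $2n$ generators and they are distinct. The part of $\Psi$ that we need is the sum of the full terms.

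The \emph{profile} of a term is the vector $c\in\mathbb Z_{\ge0}^h$ in which $c_i$ counts how often a node $v$ picks $\xi_w$ or $\bar\xi_w$ for some $w\in V$ with $z(v)_i\ne z(w)_i$. We record profiles with commuting indeterminates $\tau_1,\dots,\tau_h$: inside $\Psi_v$, we multiply $\xi_w$ and $\bar\xi_w$ by $\prod_{i:z(v)_i\ne z(w)_i}\tau_i$ for each $w\in V$. By Lemma~\ref{lem:local}(ii), the profile of a full term satisfies $\sum_ic_i\le2n\delta h$.

Let $g=\lceil\log(1/\delta)\rceil$, which is at most $h$. Let $G(c)$ be the set of the $g$ coordinates with the smallest entries in $c$, with ties broken by index. For every full term,
\begin{equation}\label{eq:cut}
\sum_{i\in G(c)}c_i\le2g\delta n .
\end{equation}

\paragraph{Dynamic programming.}
We make one pass for each set $G$ of $g$ coordinates. Partition $V$ into \emph{cells} according to the restriction of $z(v)$ to $G$. By Lemma~\ref{lem:local}(i), a cell has at most $2n/2^g\le2\delta n$ nodes. Order the cells arbitrarily and list the nodes cell by cell. Let $J_v$ be the set of generators $\xi_w,\bar\xi_w$ of all nodes $w$ in cells strictly before the cell of $v$. Put $\beta=(12+2g)\delta$, which is at most $1$ because $\mu$ is small.

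Starting from $1$, multiply by the factors $\Psi_v$ in this order. To multiply by $\Psi_v$, handle each set $P$ and each summand of $1+\pair{e_v}$ separately, multiplying by one linear form at a time, and add the results. At the start of the turn of $v$, and after each multiplication in that turn, delete every monomial whose set $J$ of generators violates
\begin{equation}\label{eq:prune}
|J|\le2n\qquad\text{and}\qquad|J\mathbin{\triangle}J_v|\le\beta n .
\end{equation}
At the end of the pass, keep the monomials with exactly $2n$ generators whose exponent vector $c$ in $\tau$ satisfies $G(c)=G$. Finally, add the results of all passes and set all $\tau_i=1$.

\paragraph{Correctness.}
Deletion is a linear map, and each partial product of a term is a multiple of a single monomial. So the pass for $G$ returns the sum of those full terms with $G(c)=G$ whose partial products all satisfy~\eqref{eq:prune}. We show that this includes every full term with $G(c)=G$. Each full term is then counted in exactly one pass, as required.

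Fix such a term. Call a pick \emph{foreign} if a node picks a generator of a node in another cell. Each foreign pick contributes to the left side of~\eqref{eq:cut}, so there are at most $2g\delta n$ of them. Let $J$ be the set of generators picked up to some moment in the turn of $v$. Clearly $|J|\le2n$. Every generator in $J\mathbin{\triangle}J_v$ is of one of the following kinds.
\begin{itemize}
\item It is auxiliary. There are $2t\le4\delta n$ of these.
\item It belongs to the cell of $v$. There are at most $4\delta n$ of these.
\item It belongs to an earlier cell and is never picked. A full term omits exactly $2t\le4\delta n$ generators.
\item It belongs to an earlier cell and will be picked later, or to a later cell and has already been picked. In both cases the pick is foreign.
\end{itemize}
Thus $|J\mathbin{\triangle}J_v|\le(12+2g)\delta n=\beta n$.

\paragraph{Running time.}
There are at most $4n$ generators. By~\eqref{eq:binom}, the number of sets $J$ that satisfy~\eqref{eq:prune} is at most
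\[
(4e/\beta)^{\beta n}=2^{\OO(n\sqrt\mu\,\log^2(2/\mu))}.
\]
For each of them we store at most $(2n+1)^h=2^{\OO(\log^2n)}$ profiles and $nW+1$ powers of $y$. There are at most $2^h\le n$ passes, each with $\OO(n|\F|)$ multiplications by a linear form or a power of $y$.

The vectors $a_{uv}$ are computed in polynomial time, so their entries have a common denominator $q$ with polynomially many bits. A stored coefficient is a sum of at most $(2|\F|)^n(4n)^{2n}$ products, each of at most $2n$ such entries. It is therefore an integer with polynomially many bits divided by $q^{2n}$, and the claimed bound follows.
\end{proof}

\subsection{Few potential parent sets}

A node with few potential parent sets can still have many candidate parents if these sets are large. However, a polytree contains only few large sets, so we can try all possibilities for them.

\begin{lemma}\label{lem:large}
For every $s\ge1$, an instance of \PT{} can be reduced to at most $(|\F|+1)^{n/s}$ instances on the same nodes, in time $(|\F|+1)^{n/s}\poly$. In each of them, every new parent set of a node $v$ is obtained from $\emptyset$, or from a member of $\F_v$ of size at most $s$, by adding at most one node. Neither $W$ nor any $|\F_v|$ increases.
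\end{lemma}

\begin{proof}
Call a pair $(v,P)$ \emph{large} if $|P|>s$. A polytree has fewer than $n$ arcs and hence at most $n/s$ large pairs. We create one instance for every acyclic selection $A$ of at most $n/s$ large pairs. If $(v,P)\in A$, then $v$ gets only the empty set, with score $f_v(P)$. All other nodes keep their sets of size at most $s$. Next, root the components of the skeleton of $A$. For every node $v$ with a predecessor $p$ in this forest, delete the sets of $v$ that contain $p$, and add $p$ to its remaining sets without changing their scores.

The added arcs have the same skeleton as $A$, and a deleted set would have doubled one of its edges. So the polytrees of the new instance correspond, with the same skeleton and score, to the original polytrees whose large pairs are exactly $A$. The best solution over all $A$ yields an optimal polytree.
\end{proof}

\begin{corollary}\label{cor:few}
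If $|\F_v|\le n^\mu$ for all $v$, then \PT{} can be solved in time $2^{\OO(n\sqrt\mu\,\log^2(2/\mu))}\cdot W\cdot\poly$, whatever the sizes of the parent sets.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:large} with $s=\log^2n$. Since $|\F|\le n^2$, it yields $2^{\OO(n/\log n)}$ instances. In each of them, a node has at most $n^\mu(\log^2n+1)\le n^{4\mu}$ candidate parents, and Theorem~\ref{thm:sparse} applies with parameter $4\mu$.
\end{proof}

\subsection{Logarithmic in-degree}

In \PTdeg{}, a node may have about $n^k$ potential parent sets. The next lemma lowers this number to one that does not depend on $n$.

\begin{lemma}\label{lem:container}
Let $k/n\le\alpha\le1/2$ and $M=\lceil(3/\alpha)^{4k}\rceil$. Given an instance of \PTdeg{}, one can list $2^{\OO(\alpha n\log(1/\alpha))}$ subinstances in time $2^{\OO(\alpha n\log(1/\alpha))}\poly$. Each keeps at most $M$ potential parent sets per node. If a polytree exists, then one of the subinstances contains an optimal polytree.
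\end{lemma}

\begin{proof}
Put $j=\lfloor\alpha n/k\rfloor$, so that $1\le j\le n$ and $\alpha n\le2kj$. Number the pairs in $\F$ and give the $i$-th pair the secondary score $2^i$. Write $A\succ A'$ if $f(A)>f(A')$, or if $f(A)=f(A')$ and $A$ has the larger total secondary score. This is a strict total order on selections, and it is preserved when the same new pairs are added to both sides. If a polytree exists, let $D$ be the largest one in this order.

For a selection $A$, let $\phi(A)$ be the product of $\xi_u-\xi_v$ over its arcs $(u,v)$, taken in a fixed order. Then $\phi(A)\ne0$ exactly when $A$ is acyclic. If $A$ and $A'$ have disjoint domains, then $\phi(A\cup A')=\pm\phi(A)\phi(A')$.

\paragraph{Representative selections.}
Let $\K_0=\{\emptyset\}$. For $i=1,\dots,j$, form all selections of size $i$ that extend a member of $\K_{i-1}$, and group them by domain. Scan each group in decreasing order. Keep a selection if its image under $\phi$ is not in the span of the images already kept in that group. Let $\K_i$ be the set of kept selections.

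The domains have size at most $\alpha n$, and the images have degree at most $ik\le\alpha n$ in the $n$ generators $\xi_v$. Two applications of~\eqref{eq:binom} give
\begin{equation}\label{eq:count}
|\K_i|\le(e/\alpha)^{2\alpha n}\le(e/\alpha)^{4kj}<M^j .
\end{equation}
Gaussian elimination computes all sets $\K_i$ within the claimed time.

We claim that every $A\subseteq D$ of size $i\le j$ belongs to $\K_i$. This is clear for $i=0$. For $i\ge1$, the selection $A$ is among those scanned, by induction. If it is not kept, then $\phi(A)$ is a linear combination of images $\phi(A')$ with $A'\succ A$ and $\dom A'=\dom A$. Since $\phi(A)\phi(D\setminus A)\ne0$, one of them has $\phi(A')\phi(D\setminus A)\ne0$. Then $A'\cup(D\setminus A)$ is a polytree larger than $D$, a contradiction.

\paragraph{Subinstances.}
Call a selection of size $j$ \emph{rich} if it lies in $\K_j$. Call a smaller selection $A$ \emph{rich} if there is a node $v\notin\dom A$ such that $A\cup\{(v,P)\}$ is rich for at least $M$ sets $P$. No selection contains two pairs for the same node. Hence, by downward induction, a rich selection of size $i$ is contained in at least $M^{j-i}$ members of $\K_j$. By~\eqref{eq:count}, the empty selection is not rich.

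Let $\mathcal L$ consist of all subsets of members of $\K_j$. It has at most $2^j|\K_j|$ members and includes all rich selections, so we can identify these in order of decreasing size. For every $A\in\mathcal L$ that is not rich, output the subinstance that consists of $A$ and of all pairs $(v,P)$ such that $v\notin\dom A$ and $A\cup\{(v,P)\}$ is rich. Since $A$ is not rich, every node keeps at most $M$ sets.

Finally, among the subsets of $D$ of size at most $j$ that are not rich, take an inclusion-maximal one, $A$. It exists because $\emptyset$ is not rich. By the claim, all subsets of $D$ of size $j$ lie in $\K_j$. So $|A|<j$ and $A\in\mathcal L$. By maximality, adding any further pair of $D$ to $A$ gives a rich selection. The subinstance for $A$ therefore contains $D$.
\end{proof}

\begin{theorem}\label{thm:log}
If $k\le\kappa\log n$, then \PTdeg{} can be solved in time
\[
2^{\OO(n\sqrt\kappa\,\log^{5/2}(2/\kappa))}\cdot W\cdot\poly .
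\]
In particular, for every $\epsilon>0$ there is a $c>0$ such that the time is $(1+\epsilon)^nW\poly$ for $k\le c\log n$, and the time is $2^{o(n)}W\poly$ for $k=o(\log n)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:container} with $\alpha=\sqrt\kappa$, which lies between $k/n$ and $1/2$ by our assumptions on $n$ and $\kappa$. We obtain $2^{\OO(n\sqrt\kappa\log(2/\kappa))}$ subinstances. In each of them, a node has at most
\[
M\le(3/\alpha)^{5k}\le n^\mu
\]
potential parent sets, where $\mu=5\kappa\log(3/\alpha)$. Since $\kappa$ is small, $\kappa\le\mu\le1$. Solve every subinstance by Corollary~\ref{cor:few} and return the best polytree. The bound follows from $\sqrt\mu\log^2(2/\mu)=\OO(\sqrt\kappa\log^{5/2}(2/\kappa))$. The last two claims hold because this expression tends to $0$ with $\kappa$.
\end{proof}

Sufficiently large parent sets can be admitted as well.

\begin{corollary}\label{cor:gap}
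The running time of Theorem~\ref{thm:log} also holds if every potential parent set has size at most $\kappa\log n$ or greater than $\kappa^{-1}\log(|\F|+1)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:large} with $s=\kappa^{-1}\log(|\F|+1)$ yields at most $2^{\kappa n}$ instances. Their in-degree is at most $\kappa\log n+1\le2\kappa\log n$, so Theorem~\ref{thm:log} applies with parameter $2\kappa$.
\end{proof}

\section{Approximation Algorithms}

In polynomial time, \PTdeg{} can be approximated within a factor of $k+1$, and this is nearly optimal under the Unique Games Conjecture~\cite{HSS}. With the running times of Section~\ref{sec:subexp}, standard rounding gives any factor above one. We return to normalized instances, now with arbitrary rational scores.

\begin{corollary}\label{cor:approx}
Let $\eta\in(0,1]$ be part of the input. Suppose that $k=o(\log n)$, or $\max_v|C_v|=n^{o(1)}$, or $\max_v|\F_v|=n^{o(1)}$. Then a polytree whose score is within a factor of $1+\eta$ of the optimum can be found in time $2^{o(n)}\eta^{-1}\poly$.
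\end{corollary}

\begin{proof}
Delete the parent sets of negative score, and let $f_{\max}$ be the largest remaining score. If $f_{\max}=0$, return the graph without arcs. Otherwise note that the optimal score $\mathrm{OPT}$ is at least $f_{\max}$, because any one pair extends to a polytree by empty parent sets. Put $\theta=\eta f_{\max}/(2n)$ and replace every score $f_v(P)$ by $\lfloor f_v(P)/\theta\rfloor\le2n/\eta$. Solve the rounded instance by Theorem~\ref{thm:log}, Theorem~\ref{thm:sparse}, or Corollary~\ref{cor:few}. The resulting polytree $D$ satisfies
\[
f(D)\ge\mathrm{OPT}-n\theta\ge(1-\eta/2)\,\mathrm{OPT}\ge\mathrm{OPT}/(1+\eta).\qedhere
\]
\end{proof}

\section{Conclusion}

The running time $(2+\epsilon)^n\poly$ for polytree learning needs no in-degree bound. For integer scores with $o(n)$ bits, the base can be brought arbitrarily close to one if the in-degree is at most a small multiple of $\log n$, or if the number of candidate parents per node is at most a small power of $n$.

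Two questions remain. First, we do not obtain a base below two for unrestricted instances. For inputs of polynomial size with small integer scores, Corollary~\ref{cor:gap} locates the remaining difficulty in the parent sets of size $\Theta(\log n)$. Second, it is open whether the factor $W$ can be removed throughout the range $k=o(\log n)$. For the traveling salesperson problem, randomized subexponential time is possible with arbitrary real weights~\cite{TSP}.

\begin{thebibliography}{99}

\bibitem{AW} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. In \emph{STOC}, 2017.

\bibitem{BDH} C.~Brand, H.~Dell, and T.~Husfeldt. Extensor-coding. In \emph{STOC}, 2018.

\bibitem{CSS} S.~Caracciolo, A.~D. Sokal, and A.~Sportiello. Grassmann integral representation for spanning hyperforests. \emph{Journal of Physics A}, 40, 2007.

\bibitem{CMZ} L.~Chen, Y.~Mao, and G.~Zhang. Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587, 2026.

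\bibitem{Dasgupta} S.~Dasgupta. Learning polytrees. In \emph{UAI}, 1999.

\bibitem{FLPS} F.~V. Fomin, D.~Lokshtanov, F.~Panolan, and S.~Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. \emph{Journal of the ACM}, 63(4), 2016.

\bibitem{Fuchs} B.~Fuchs, W.~Kern, D.~M\"olle, S.~Richter, P.~Rossmanith, and X.~Wang. Dynamic programming for minimum Steiner trees. \emph{Theory of Computing Systems}, 41(3), 2007.

\bibitem{GK} R.~Ganian and V.~Korchemna. The complexity of Bayesian network learning: Revisiting the superstructure. In \emph{NeurIPS}, 2021. Full version arXiv:2602.10253.

\bibitem{Gaspers} S.~Gaspers. A refutation of \#ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.

\bibitem{GKLOS} S.~Gaspers, M.~Koivisto, M.~Liedloff, S.~Ordyniak, and S.~Szeider. On finding optimal polytrees. \emph{Theoretical Computer Science}, 592, 2015.

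\bibitem{GKM} N.~Gr\"uttemeier, C.~Komusiewicz, and N.~Morawietz. On the parameterized complexity of polytree learning. In \emph{IJCAI}, 2021.

\bibitem{HM} M.~Hajiaghayi and D.~Mittal. Weighted Steiner tree in subexponential time. arXiv:2612.02338, 2026.

\bibitem{HSS} J.~Harviainen, F.~Sommer, and M.~Sorge. Exact and approximate algorithms for polytree learning. In \emph{ICML}, 2026. arXiv:2605.03622.

\bibitem{KKN} T.~Koana, S.~Kumabe, and J.~Nederlof. Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927, 2026.

\bibitem{Pearl} J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

\bibitem{TSP} A randomized subexponential algorithm for TSP with arbitrary real weights. arXiv:2612.29550, 2026.

\end{thebibliography}

\end{document}
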